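\documentclass[conference]{IEEEtran}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{remark}{\textbf{Remark}}

\begin{document}
\title{\LARGE A Pairing Argument for Coarse-Grained Backpressure Message Ferrying}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wang, Gasparri and Krishnamachari proposed a coarse-grained backpressure
algorithm (CBMF) for $N\le 2K$ robots that ferry data for $K$ source-sink
pairs. Their main theorem states that CBMF keeps all queues bounded for every
arrival rate in an explicit inner bound on the capacity region. Their proof
accounts for travel by a constant, reduced link rate. We give a short
deterministic proof of the theorem in that same model. It rests on one
observation: the two ways of placing two robots at the ends of a flow have
average weight equal to the source backlog. No reference schedule has to be
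built. The proof covers every $N\le 2K$, including $N=2K$, where the reference
policy required by the earlier proof does not exist. We also extend the theorem
to distance-dependent link rates when $N=2K$ or $d/(vT)<2-N/K$, where $d$ is the
network diameter, $v$ the robot speed and $T>d/v$ the epoch length.
\end{abstract}

\section{Introduction}

Grossglauser and Tse~\cite{GT} showed that mobile relays can greatly raise the
throughput of a wireless network. When the relays are robots, their motion
becomes a scheduling decision. Wang, Gasparri and
Krishnamachari~\cite{WGK,WGKj} made this decision once per epoch with the
backpressure rule of Tassiulas and Ephremides~\cite{TE}, and called the result
coarse-grained backpressure message ferrying (CBMF). A fine-grained variant was
shown in~\cite{GK} to be throughput-optimal for one flow and one robot.

This paper revisits the main result of~\cite{WGK}, its Theorem~2: without
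knowing the arrival rates, CBMF keeps all queues bounded throughout an inner
bound on the capacity region. The proof there first passes to a model with
constant link rates. Following~\cite{Neely}, it then compares CBMF with a
periodic schedule designed from the arrival rates.

We prove the theorem in the same constant-rate model, for every $N\le 2K$, every
initial backlog and every tie-breaking rule. We keep the standard quadratic
drift, but bound the maximum weight directly by placing the robots in pairs. The
whole argument is Lemma~\ref{lem:pair} and the proof of Theorem~\ref{thm:main}.
The remaining results are supplements. We recover the capacity region found
in~\cite{WGK}, and we remove the constant-rate assumption when $N=2K$ or when
the travel fraction $d/(vT)$ is below $2-N/K$.

\section{Problem Formulation}

The network is that of~\cite{WGK}. Flow $i\in\{1,\dots,K\}$ has a static source
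$src(i)$, where $\lambda_i$ units of data arrive per time step, and a static
sink $sink(i)$. Data travels only on $N$ robots, $1\le N\le 2K$. We write $x_i$
for the backlog at $src(i)$, $y_{ij}$ for the flow-$i$ backlog on robot $j$, and
\begin{equation}
Z_i=x_i+\sum_{j}y_{ij},\qquad Z=\sum_i Z_i .
\end{equation}

Time is grouped into epochs of $T$ steps. An \emph{allocation} sends every robot
to exactly one source or sink, with at most one robot per node, and is held for
an epoch. A robot $j$ sent to $src(i)$ moves data from $x_i$ to $y_{ij}$. A
robot $j$ sent to $sink(i)$ moves data from $y_{ij}$ out of the network. We call
$x_i$ in the first case, and $y_{ij}$ in the second, its \emph{sending queue}.
In each step the robot moves the smaller of its link rate and the content of its
sending queue, and then new data arrives.

Let $v$ be the robot speed and $d$ the largest distance between static nodes. As
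in~\cite{WGK}, travel takes at most a fraction $\tau=d/(vT)<1$ of an
epoch.\footnote{Thus robots start within distance $d$ of all static nodes. If
travel times are rounded up to whole steps, read $\lceil d/v\rceil$ for $d/v$
throughout.} Two descriptions of the link rate appear there.
\begin{itemize}
\item In the \emph{distance-dependent model}, a robot heads straight for its
node. Its rate is nondecreasing as it approaches, and equals $R_{\max}$ once it
has arrived.
\item In the \emph{constant-rate model}, which is the one used in the stability
proof of~\cite{WGK}, travel is instantaneous and the rate is always
$R_{\max}(1-\tau)$.
\end{itemize}

We choose the unit of data so that $R_{\max}(1-\tau)T=1$, and put
$a_i=\lambda_iT$ and $M=1/(1-\tau)$. Let $m_j$ be the amount that robot $j$
moves in an epoch. A robot either exhausts its sending queue at some step or
uses its full rate at every step. So in both models $0\le m_j\le M$, and
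\begin{equation}\label{eq:service}
m_j\ge 1\ \text{ if the sending queue starts at $1$ or more.}
\end{equation}
In the constant-rate model we also have $m_j\le 1$.

\section{Capacity Analysis}

The two regions of arrival rates defined in~\cite{WGK} are
\begin{equation}
\mathbf{\Lambda}=\Big\{\lambda \;\Big|\; 0\le\lambda_i<R_{\max}\ \forall i,\
\sum_i\lambda_i<\frac{NR_{\max}}{2}\Big\}
\end{equation}
and the inner bound $\mathbf{\Lambda_{IB}}(v,T)=(1-\tau)\mathbf{\Lambda}$. In our
units, $\lambda\in\mathbf{\Lambda_{IB}}(v,T)$ means that for some
$\rho=1-\epsilon\in(0,1)$,
\begin{equation}\label{eq:load}
0\le a_i\le\rho\quad\forall i,\qquad \sum_i a_i\le\frac{\rho N}{2}.
\end{equation}

The capacity theorem of~\cite{WGK} is a consequence of the stability results
below, whose proofs do not use it.

\begin{theorem}\label{thm:cap}
In either model, every $\lambda\in\mathbf{\Lambda}$ can be served with bounded
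queues when $vT$ is large enough. No sequence of allocations achieves this for
rates outside the closure of $\mathbf{\Lambda}$.
\end{theorem}

\begin{IEEEproof}
For large $vT$ we have $\lambda\in\mathbf{\Lambda_{IB}}(v,T)$ and $vT>Kd$, so
Theorems~\ref{thm:main} and~\ref{thm:transit} apply. Conversely, in each step
$x_i$ changes by at least $\lambda_i-R_{\max}$, and
$2\sum_i x_i+\sum_{i,j}y_{ij}$ changes by at least
$2\sum_i\lambda_i-NR_{\max}$. Outside the closure of $\mathbf{\Lambda}$, one of
these constants is positive.
\end{IEEEproof}

\section{Coarse-Grained Backpressure Control}

At the start of each epoch, CBMF does the following~\cite{WGK}.
\begin{itemize}
\item It gives robot $j$ the weight $x_i-y_{ij}$ at $src(i)$ and the weight
$y_{ij}$ at $sink(i)$.
\item It selects an allocation of maximum total weight, with ties broken
arbitrarily.
\end{itemize}
Let $w_j$ be the weight of robot $j$ in the selected allocation, and let
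$W=\sum_j w_j$. No robot may stay unassigned, so some $w_j$ may be negative. Let
$s_i$ be the flow-$i$ backlog of the robot sent to $sink(i)$, with $s_i=0$ if
there is none.

\begin{lemma}\label{lem:pair}
Assume~\eqref{eq:load}. In every state and for every flow $i$:
\begin{itemize}
\item[(a)] any $n\in\{0,1,2\}$ given robots can be placed at distinct ends of
flow $i$ with total weight at least $nx_i/2$;
\item[(b)] $0\le\sum_l a_lx_l\le\rho W$;
\item[(c)] $Z_i\le (N+2)W+Ns_i$.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
(a) The two placements of one robot $j$ have weights $x_i-y_{ij}$ and $y_{ij}$.
The two placements of two robots $j,k$ have weights $x_i\pm(y_{ij}-y_{ik})$. In
each case take the better one.

(b) Go through the flows in decreasing order of $x_l$, giving two robots to each
until the robots run out (the last flow served may get one). If flow $l$
receives $n_l$ robots, then (a) gives $2W\ge\sum_l n_lx_l$. This greedy choice
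maximizes $\sum_l n_lx_l$ over all \emph{real} $n_l\in[0,2]$ with
$\sum_l n_l\le N$. Comparing it with $n_l=2a_l/\rho$ proves (b). Comparing it
with the $i$th unit vector also gives $x_i\le 2W$.

(c) It now suffices to show that $y_{ij}\le W+s_i$ for every $j$. If $N<2K$,
send $j$ to $sink(i)$. By (a), the other robots fit on the other $K-1$ flows
with nonnegative total weight, so $W\ge y_{ij}$. If $N=2K$, then CBMF sends some
robot $k$ to $sink(i)$, and $s_i=y_{ik}$ settles the case $j=k$. For $j\ne k$,
send $j$ to $sink(i)$ and $k$ to $src(i)$, and place the others as before. This
gives $W\ge y_{ij}+x_i-s_i$.
\end{IEEEproof}

We can now prove the main theorem.

\begin{theorem}\label{thm:main}
Let $N\le 2K$ and $\lambda\in\mathbf{\Lambda_{IB}}(v,T)$. In the constant-rate
model, from any initial backlog, CBMF keeps all source and robot queues below a
finite constant at all times. The same holds in the distance-dependent model
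provided that
\begin{equation}\label{eq:cap}
m_j\le 1\quad\text{whenever } w_j<0 .
\end{equation}
\end{theorem}

\begin{IEEEproof}
Condition~\eqref{eq:cap} is automatic in the constant-rate model, so we treat
both claims together. Let $\Delta$ denote the change over one epoch, and put
\begin{equation*}
V=\frac12\sum_i x_i^2+\frac12\sum_{i,j}y_{ij}^2,\qquad U=\frac12\sum_i Z_i^2 .
\end{equation*}
Each queue and each $Z_i$ changes by at most $M$ in an epoch, and at most $K+N$
queues change. Expanding the squares, with $C=(K+N)M^2/2$, gives
\begin{align}
\Delta V&\le C+\sum_i a_ix_i-\sum_j m_jw_j, \label{eq:dV}\\
\Delta U&\le C+\sum_i Z_i\,\Delta Z_i . \label{eq:dU}
\end{align}

Every robot satisfies $m_jw_j\ge w_j-1$. For $w_j<0$ this follows
from~\eqref{eq:cap}, and for $0\le w_j<1$ it is trivial. For $w_j\ge1$ it
follows from~\eqref{eq:service}, because the sending queue is at least $w_j$.
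Hence, by Lemma~\ref{lem:pair}(b),
\begin{equation}\label{eq:key}
\sum_i a_ix_i-\sum_j m_jw_j\le N-\epsilon W .
\end{equation}

If $s_i\ge1$, then $\Delta Z_i\le a_i-1\le-\epsilon$ by~\eqref{eq:service}. If
$s_i<1$, then $\Delta Z_i\le a_i\le 1-\epsilon$, and $Z_i\le(N+2)W+N$ by
Lemma~\ref{lem:pair}(c). In both cases
\begin{equation}\label{eq:flow}
Z_i\,\Delta Z_i\le (N+2)W+N-\epsilon Z_i .
\end{equation}

Let $L=U+cV$ with $c=K(N+2)/\epsilon$. When we combine
\eqref{eq:dV}--\eqref{eq:flow}, the terms in $W$ cancel and leave
\begin{equation}
\Delta L\le B-\epsilon Z,\qquad B=C+KN+c(C+N).
\end{equation}
So $L$ can increase only in an epoch that starts with $Z<B/\epsilon$, and then
by at most $B$. Since $L\le(1+c)Z^2/2$, induction shows that at every epoch
boundary
\begin{equation}
L\le\max\Big\{L(0),\ \frac{(1+c)B^2}{2\epsilon^2}+B\Big\}.
\end{equation}
Finally, every queue of flow $i$ is at most $Z_i\le\sqrt{2L}$, and $Z_i$ grows
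by less than $1$ within an epoch.
\end{IEEEproof}

\begin{remark}
The term $U$ is needed only for $N=2K$. For $N<2K$, the proof of
Lemma~\ref{lem:pair} shows that every queue is at most $2W$. Then
\eqref{eq:dV} and \eqref{eq:key} already make $V$ decrease whenever some queue
exceeds $2(C+N)/\epsilon$.
\end{remark}

\subsection{An Example}

Take $K=2$, $N=3$ and $x_1\ge x_2$. Two robots on flow~1 and one on flow~2 give
$W\ge x_1+x_2/2$, whatever the robots are carrying. By~\eqref{eq:load},
\begin{align*}
a_1x_1+a_2x_2&=a_1(x_1-x_2)+(a_1+a_2)x_2\\
&\le\rho(x_1-x_2)+\tfrac32\rho x_2\le\rho W,
\end{align*}
which is Lemma~\ref{lem:pair}(b).

\subsection{Comparison with the Earlier Proof}

The function $V$ and the expansion~\eqref{eq:dV} are standard~\cite{TE,Neely},
as are quadratic Lyapunov functions with cross terms, such as $L$~\cite{KM}.
Giving each flow zero, one or two robots that exchange ends is the idea behind
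the basis allocations of~\cite{WGK}. There it is used to build a schedule over
many epochs, while Lemma~\ref{lem:pair} applies it to the weights of a single
epoch. The proofs differ as follows.\footnote{The comparison and the equation
number refer to the arXiv text~\cite{WGK}. We make no claim about the proof in
the journal version~\cite{WGKj}.}

\begin{itemize}
\item The proof in~\cite{WGK} relies on its capacity analysis. It writes an
enlarged rate vector as a convex combination of basis allocations, converts the
coefficients into integer epoch counts, forms a periodic schedule, and inserts
extra delivery epochs to give each robot queue slack. Here these steps are
replaced by sorting the source queues and pairing the robots.

\item That proof uses conditional expectations and ends with a bound on the
time-averaged backlog. The present one is deterministic and ends with the bound
at all times that the theorem asserts.

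\item Inequality (20) of~\cite{WGK} requires a policy that sends each robot to
each sink strictly more often than to the corresponding source. When $N=2K$,
every allocation has exactly $K$ robots at sources and $K$ at sinks, so no such
policy exists. Theorem~\ref{thm:main} shows that the conclusion is nevertheless
true in this case.
\end{itemize}

\section{Stability Analysis for Distance-Dependent Rates}

This section goes beyond the model in which~\cite{WGK} proves stability. Extra
service during travel is not obviously harmless, since a pickup at negative
weight increases $V$. A robot can enforce~\eqref{eq:cap} by ending such a pickup
after one unit. In the following cases it need not do so.

\begin{theorem}\label{thm:transit}
Let $N\le 2K$ and $\lambda\in\mathbf{\Lambda_{IB}}(v,T)$, and suppose that
$N=2K$ or $\tau<2-N/K$. Then CBMF keeps all queues bounded in the
distance-dependent model, without assuming~\eqref{eq:cap}. In particular, this
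holds whenever $N\le K$, and for every $N\le2K$ when $vT>Kd$.
\end{theorem}

\begin{IEEEproof}
Case 1: $N=2K$. Every source has a robot in every epoch. Its rates
$R_1\le\dots\le R_T$ have sum $S\ge1>\lambda_iT$, so every final segment of the
epoch has average rate above $\lambda_i$. Unrolling the update
$x_i\leftarrow\max\{x_i-R_t,0\}+\lambda_i$ therefore shows that the epoch ends
with source backlog $\max\{x_i+a_i-S,\lambda_i\}$. Since $a_i-S\le-\epsilon$,
after finitely many epochs $x_i=\lambda_i$ at every epoch boundary. From then on
each pickup equals $a_i<1$, so~\eqref{eq:cap} holds and
Theorem~\ref{thm:main} applies.

Case 2: $\tau<2-N/K$. This is equivalent to $(M-1)(N-K)<2K-N$. By taking $\rho$
in~\eqref{eq:load} closer to $1$, we may assume that
\begin{equation}\label{eq:rho}
(M-1)(N-K)\le\rho\,(2K-N).
\end{equation}
Condition~\eqref{eq:cap} was used only to prove~\eqref{eq:key} in epochs with a
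negative weight. Consider such an epoch, and let $w_k=-\theta<0$ be the smallest
weight. Robot $k$ is at a source. Every sink is occupied, since otherwise moving
$k$ there would raise the total weight. So $N-K$ flows have two robots, and
$2K-N$ flows have a robot at the sink only.

Let $W_i$ be the total weight on flow $i$. If the flow has two robots, then
maximality and Lemma~\ref{lem:pair}(a) give $W_i\ge x_i$. If it has one, then
that robot and robot $k$ could be placed at its two ends, so
$W_i-\theta\ge x_i$. Summing over the flows,
\begin{equation}\label{eq:slack}
\sum_i x_i+(2K-N)\theta\le W .
\end{equation}
At most $N-K$ weights are negative, and each of them satisfies
$m_jw_j\ge w_j-(M-1)\theta$. The others satisfy $m_jw_j\ge w_j-1$ as before.
Hence the left side of~\eqref{eq:key} is at most
\begin{equation*}
\rho\sum_i x_i+(M-1)(N-K)\theta-W+N .
\end{equation*}
By \eqref{eq:rho} and \eqref{eq:slack}, this is at most $N-\epsilon W$. Thus
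\eqref{eq:key} holds, and the rest of the proof of Theorem~\ref{thm:main} is
unchanged.
\end{IEEEproof}

\section{Conclusions}

In the constant-rate model, the stability of CBMF on the whole inner bound
follows from a pairing observation and one drift computation, for every
$N\le 2K$. The argument extends to distance-dependent rates if pickups at
negative weight are limited to one unit, if $N=2K$, or if $d/(vT)<2-N/K$. We
have not settled the remaining case of that model, namely unlimited pickups with
$K<N<2K$ and $d/(vT)\ge 2-N/K$. The proof in~\cite{WGK} does not treat it
either, and it is a natural question for further work.

\begin{thebibliography}{9}

\bibitem{GT}
M. Grossglauser and D. Tse, ``Mobility increases the capacity of ad hoc wireless
networks,'' \emph{IEEE/ACM Trans. Networking}, vol.~10, no.~4, 2002.

\bibitem{WGK}
S. Wang, A. Gasparri and B. Krishnamachari, ``Robotic message ferrying for
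wireless networks using coarse-grained backpressure control,'' arXiv:1308.2923,
2013.

\bibitem{WGKj}
S. Wang, A. Gasparri and B. Krishnamachari, ``Robotic message ferrying for
wireless networks using coarse-grained backpressure control,'' \emph{IEEE Trans.
Mobile Computing}, 2017, doi:10.1109/TMC.2016.2557786.

\bibitem{TE}
L. Tassiulas and A. Ephremides, ``Stability properties of constrained queueing
systems and scheduling policies for maximum throughput in multihop radio
networks,'' \emph{IEEE Trans. Automatic Control}, vol.~37, no.~12,
pp.~1936--1948, 1992.

\bibitem{GK}
A. Gasparri and B. Krishnamachari, ``Throughput-optimal robotic message ferrying
for wireless networks using backpressure control,'' in \emph{Proc. IEEE MASS},
2014.

\bibitem{Neely}
M. J. Neely, \emph{Stochastic Network Optimization with Application to
Communication and Queueing Systems}. Morgan and Claypool, 2010.

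\bibitem{KM}
P. R. Kumar and S. P. Meyn, ``Stability of queueing networks and scheduling
policies,'' \emph{IEEE Trans. Automatic Control}, vol.~40, no.~2, 1995.

\end{thebibliography}

\end{document}
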